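# Vanilla Policy Gradient Can Destroy Spatial Decay in the Control of Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study exact policy gradient (PG) for the networked linear quadratic regulator. For every prescribed schedule of sufficiently small step sizes with divergent sum, we construct arbitrarily large networks on which PG, started from a nearest-neighbor controller, temporarily creates a gain of constant size across a constant fraction of the diameter. The networks are bounded-degree trees of polynomial growth, with a fixed but large exponent. Their nodes are scalar and their data are uniformly bounded. All iterates are uniformly stabilizing, and the cost converges at a rate independent of the network size N. Without the uniform bound on the iterates, the long-range gain can reach order $N^\theta$ for any $\theta<1/4$. Natural policy gradient stays localized on the same networks.**

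## I. Introduction

Spatial decay is a central tool in distributed control. For a well-conditioned networked system, the optimal gain between two nodes decreases rapidly with their distance [2]–[5]. Little is therefore lost by using a $\kappa$-hop controller, which ignores distant nodes.

To learn such controllers by policy optimization [6], one would like the whole optimization path to have this property. Xu and Qu [1] proved that one step of natural policy gradient (NPG) preserves sub-exponential decay on graphs of polynomial growth, with a larger decay constant. They conjectured that this constant stays bounded along the NPG iterations, and that their one-step results extend to vanilla PG. Distributed versions of vanilla PG appear in [7], [8]. The convergence theorem of [7] assumes that a decay property holds throughout the run, and [8] leaves convergence open.

This raises a basic question: *if the plant, the initial controller and the optimal controller are all local, must the PG iterates be local?*

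**Contribution.** We show that the answer is no, within the polynomial growth assumption of [1]. For each prescribed schedule of small steps with divergent sum, there are uniformly well-conditioned networks on which PG couples nodes at a distance comparable to the diameter (Theorem 5). No loss of stability is involved. Arbitrarily long couplings also occur on lattices of a fixed large dimension (Corollary 6). For truncated PG, the discarded part of the gradient can exceed an inverse polynomial in $\kappa$ (Theorem 7). The speed of delocalization in our examples is optimal up to a constant, and NPG does not delocalize (Proposition 8).

These results do not contradict the one-step conjecture of [1]. They show that, for vanilla PG, no such estimate can hold uniformly over iterations and network sizes.

Earlier negative results for PG concern other issues, such as gradient estimation [9] and slow convergence in tabular problems [10]. The idea of a mechanism that reproduces itself from scale to scale is borrowed from Tao [11]. Each stage uses the escape from a saddle that is familiar from two-layer linear networks [12].

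**Notation.** $\|\cdot\|$ is the spectral norm and $\mathrm{dist}$ is graph distance. The transpose $\top$ never includes complex conjugation. The positive constants $c,C$ do not depend on $N$ and may change between occurrences.

## II. Preliminaries

### A. Problem Formulation

Let $\mathcal G$ be a connected graph with $N$ nodes, each with one state and one input. Consider $x_{h+1}=Ax_h+Bu_h$ with $u_h=-Kx_h$ and cost

$$J(K)=\mathbb E\sum_{h\ge0}\big(x_h^\top Qx_h+u_h^\top Ru_h\big),\qquad \mathbb E[x_0x_0^\top]=\Sigma_0 .$$

An *instance* consists of these data and an initial gain $K_0$. The optimal gain is $K^*$.

**Definition 1.** *A gain $K$ is $\Lambda$-stable if $\|K\|\le\Lambda$ and $\|(A-BK)^h\|\le\Lambda e^{-h/\Lambda}$ for all $h\ge0$.*

**Definition 2.** *An instance is $\Lambda$-regular if:*

- *every ball of radius $r\ge1$ has at most $\Lambda r^\Lambda$ nodes;*
- *$A_{ij}=(K_0)_{ij}=0$ when $\mathrm{dist}(i,j)>1$;*
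- *$B$ is diagonal, and $Q,R,\Sigma_0$ are diagonal and positive definite;*
- *$A,B,Q^{\pm1},R^{\pm1},\Sigma_0^{\pm1}$ have norm at most $\Lambda$;*
- *both $K_0$ and the zero gain are $\Lambda$-stable.*

### B. Policy Optimization

For stabilizing $K$, put $A_K=A-BK$ and

$$P_K=\sum_{h\ge0}(A_K^\top)^h(Q+K^\top RK)A_K^h,\qquad \Sigma_K=\sum_{h\ge0}A_K^h\Sigma_0(A_K^\top)^h,$$

$$E_K=RK-B^\top P_KA_K,\qquad G_K=E_K\Sigma_K .$$

Then $\nabla J(K)=2G_K$ [6].

A *schedule* is a positive sequence $(\eta_k)$ with $\sum_k\eta_k=\infty$. We index iterates by the *time* $t$, which is the sum of the steps taken so far. If $t^+$ is the next such time, we write $\dot Z(t)=(Z(t^+)-Z(t))/(t^+-t)$. With $K(0)=K_0$, the two methods are

$$\text{PG: }\ \dot K=-G_K,\qquad\qquad \text{NPG: }\ \dot K=-E_K .$$

The following standard facts are proved in Appendix A.

**Lemma 3.** *In a $\Lambda$-regular instance, the following hold with $C$ and $r_0\in(0,1/2)$ depending only on $\Lambda$ and $\Lambda'$.*

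*(a) A stabilizing $K$ with $\|P_K\|\le\Lambda'$ is $C$-stable. So is $K^*$.*

*(b) If $K$ is $\Lambda'$-stable, all gains within spectral distance $r_0$ of $K$ are $C$-stable. On this ball $\|G\|\le C$, and $G$ is $C$-Lipschitz in both the spectral and the Frobenius norm.*

*(c) If $K$ is $\Lambda'$-stable, a PG step of size $\eta\le1/C$ multiplies $J(K)-J(K^*)$ by at most $1-\eta/C$.*

### C. Spatially Decaying Matrices

**Definition 4** ([1])**.** *Let $w_{ij}=\exp(D\,\mathrm{dist}(i,j)^\delta)$, where $D>0$ and $0<\delta<1$. The decay constant of $K$ is*

$$\alpha_w(K)=\max_i\sum_j|K_{ij}|w_{ij}+\max_j\sum_i|K_{ij}|w_{ij}.$$

In a $\Lambda$-regular instance, $|K^*_{ij}|\le Ce^{-c\,\mathrm{dist}(i,j)}$ by [4, Theorem 3.3]. Hence $\alpha_w(K_0)$ and $\alpha_w(K^*)$ are bounded independently of $N$.

The truncation $\mathcal T_\kappa$ deletes the entries with $\mathrm{dist}(i,j)\ge\kappa$. *Truncated PG* is the iteration $\dot K=-\mathcal T_\kappa G_K$.

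## III. Main Results

Our main result shows that the path from $K_0$ to $K^*$ can lose all spatial decay.

**Theorem 5.** *For each $\theta\in[0,1/4)$ there are $\Lambda,\bar\eta,c>0$ with the following property. For every schedule with steps at most $\bar\eta$, there are $\Lambda$-regular instances with arbitrarily large $N$, on trees of maximum degree four and diameter at least $N^c$, on which PG satisfies*

$$|K(t)_{ij}|\ge cN^\theta,\qquad \mathrm{dist}(i,j)\ge c\,\mathrm{diam}(\mathcal G) \tag{1}$$

*for some nodes $i,j$ and some time $t\le\Lambda\log N$.*

*For $\theta=0$, in addition, all iterates are $\Lambda$-stable and, at all times,*

$$J(K(t))-J(K^*)\le e^{-ct}\big(J(K_0)-J(K^*)\big).$$

In particular, $\sup_t\alpha_w(K(t))\ge c\exp(D(cN^c)^\delta)$. Weaker weights do not help, since (1) excludes every uniform decay profile that tends to zero. The schedule affects only certain coefficients of $A$. The trees and the constants do not depend on it.

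The effect also occurs on lattices. Let $\mathbb Z^d_\infty$ be the graph on $\mathbb Z^d$ that joins points at $\ell^\infty$-distance one.

**Corollary 6.** *There are $d,\Lambda,\bar\eta$ such that, for every schedule with steps at most $\bar\eta$ and every $\kappa$, some $\Lambda$-regular instance on a box in $\mathbb Z^d_\infty$ has the following property. All PG iterates are $\Lambda$-stable, and one of them has an entry of size at least $1/2$ at distance at least $\kappa$.*

The analysis of truncation in [1] bounds the discarded gradient by a decay constant times $e^{-D\kappa^\delta}$. For truncated PG, that constant can cancel this factor up to a polynomial.

**Theorem 7.** *There are $\Lambda,\bar\eta,C$ such that, for every schedule with steps at most $\bar\eta$ and every $\kappa\ge2$, some $\Lambda$-regular instance with $N\le\kappa^C$ has the following property. Truncated PG reaches, through $C$-stable iterates, a gain $K$ with*

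$$\|G_K-\mathcal T_\kappa G_K\|\ge\kappa^{-C},\qquad\text{and hence}\qquad \alpha_w(G_K)\ge\kappa^{-C}e^{D\kappa^\delta}.$$

For comparison, we record two upper bounds, proved in Appendix C.

**Proposition 8.** *Consider a $\Lambda$-regular instance and nodes $i\ne j$. The following hold with constants depending only on $\Lambda$.*

*(a) If all PG iterates are $\Lambda$-stable, then $|K(t)_{ij}|\le Ce^{Ct}/\mathrm{dist}(i,j)$.*

*(b) NPG with steps at most $1/\|R+B^\top P_{K_0}B\|$ satisfies $|K(t)_{ij}|\le C\,\mathrm{dist}(i,j)^{-c}$ for all $t$.*

By (a), the time $\log N$ in Theorem 5 has the optimal order when $\theta=0$. The bound in (b) is crude, but it shows that the factor $\Sigma_K$ in the gradient is responsible for (1).

## IV. Proof

### A. Proof of Theorem 5

The construction is recursive. At each level, a large gain forms a temporary link between distant nodes. Many links meet at a hub, and their control cost makes a disturbance at the hub expensive. PG starts to cancel this disturbance by sending it to two relay nodes and back. Two of the links seed this process with relays at their far ends. The result is a link twice as long, which plays the same role at the next level.

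**Parameters.** Fix an integer $M\ge0$ with $M/(4M+204)\ge\theta$, taking $M=0$ if $\theta=0$. Choose a large integer $a$ and set

$$\lambda=a^M,\qquad \varepsilon=a^{-10},\qquad n=a^{2M+102},\qquad \beta=\varepsilon^2/\sqrt n .$$

Then $\beta\varepsilon^3n/\lambda=a$. Next choose $\nu>0$ sufficiently small in terms of $a$ and $M$, and take $\bar\eta\le\nu$. Constants in $O(\cdot)$ are absolute. Constants in $O_a(\cdot)$ depend only on $a$ and $M$, and not on $\nu$.

**Layered systems.** The nodes will be divided into layers, and $A$ will map each layer into the next. An input acting on layer $h+1$ is assigned to layer $h$. If $K$ is block diagonal with respect to the layers, then so are $P_K$, $\Sigma_K$ and $G_K$. PG therefore preserves this form.

The block $\Sigma_h$ is the covariance of layer $h$ in a feed-forward network. In that network, each node receives the closed-loop combination of the previous layer, plus an independent noise whose variance is its entry of $\Sigma_0$. The block $P_h$ is the cost-to-go from layer $h$. We specify our instances through this network.

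To *carry* a signal means to copy it to a new node in the next layer, with added noise of variance $\nu^2$. Each $\xi$ below is a fresh noise with identity covariance.

**The system $\mathcal S_\ell$.** It consists of a top block with layers $1,\dots,2n+1$, followed by $n$ copies of $\mathcal S_{\ell-1}$. Layer 1 contains three *port* signals $y=(y_1,y_2)$ and $z$. We carry $y_j$ to layer $2j-1$ and $z$ to layer $2n-1$. Put $H_i(y,z)=(y_i,z)$ for $i=1,2$ and $H_i(y,z)=(0,z)$ for $i>2$. For $i=1,\dots,n$, define

$$\begin{aligned}
&\text{layer }2i-1:&& d_i=\xi,\\
&\text{layer }2i:&& r_i=\xi+\varepsilon H_i(y,z)+\varepsilon q_id_i\in\mathbb R^2,\quad d_i\text{ is carried},\\
&\text{layer }2i+1:&& y^i=\xi-\gamma_\ell r_i,\qquad z^i=d_i-\beta p_ir_i+\nu\xi .
\end{aligned}\tag{2}$$

The triple $(y^i,z^i)$ is carried to layer $2n+1$, where it is the port of the $i$th copy of $\mathcal S_{\ell-1}$. For $\ell=0$ it ends there. The numbers $\gamma_\ell\in(0,\beta]$ are chosen below.

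The terms containing $q_i$ and $p_i$ are produced by feedback. The inputs at $r_i$ and $z^i$ have coefficients $-\varepsilon\lambda^{-\ell/2}$ and $\beta\lambda^{-\ell/2}$. Their gains on $d_i$ and $r_i$, respectively, are $\lambda^{\ell/2}q_i$ and $\lambda^{\ell/2}p_i$. These inputs also have gains on every other node of their layers, including nodes in other copies. PG updates all of these gains, although (2) does not display them. All remaining inputs have coefficient zero, and their gains stay zero.

We take $R=I$ and give every signal the cost weight $\nu^2$. Initially $p_i=(3/4,3/4)$ at level 0, and all other gains vanish.

Call $d_i$ in layer $2i-1$ and $r_i$ in layer $2i$ *fast*, and all other nodes *slow*. The state of a fast node is its signal. The state of a slow node is $\nu$ times its signal. Let $\Theta_h$ be this diagonal scaling.

We compute in signal coordinates. At level $\ell$ we divide $P_h$ by $\lambda^\ell$, multiply $B_h$ by $\lambda^{\ell/2}$, and put $k_h=\lambda^{-\ell/2}K_h\Theta_h$. Then PG reads

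$$\dot k_h=-(k_h\Sigma_h+F_h)\Theta_h^2,\qquad F_h=-B_h^\top P_{h+1}(A_h-B_hk_h)\Sigma_h. \tag{3}$$

Thus the gains on slow nodes move at relative speed $\nu^2$.

**Inputs and outputs.** Consider $m$ parallel copies of $\mathcal S_\ell$. Now $p_i$ is $m\times2m$ and $q_i$ is $2m\times m$. Earlier layers influence (3) only through the joint covariance $\Gamma(t)$ of the ports, which we treat as an external input.

Call $\Gamma$ *admissible* if each $\Gamma(t)$ is complex symmetric and $\|\Gamma(t)-I\|\le1/4$. All formulas are polynomial, so complex inputs make sense. Define the *output* $X(t)$ by writing the unnormalized cost-to-go at the ports as

$$\lambda^\ell\varepsilon^2\begin{bmatrix}X_{yy}&X_{yz}\\X_{zy}&nX_{zz}\end{bmatrix}.$$

The *nominal* output is the one for $m=1$ and $\Gamma\equiv I$.

**Definition 9.** *A function $f\ge0$ is a pulse at $T$ if $f(t)\le7e^{2(t-T)}+a^{-3}$ for $t<T$, and*

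$$\tfrac12e^{-2(t-T)}-a^{-3}\le f(t)\le e^{-2(t-T)}+a^{-3}\quad\text{for }t\ge T.$$

**Lemma 10.** *Let $T_\ell=\frac\ell2\log(2a)$. For every schedule with steps at most $\nu$, one can choose $\gamma_0,\gamma_1,\ldots$ so that the following hold for all $\ell$, all $m$ and all admissible inputs.*

*(i) $\|X(t)\|\le ae^{-|t-T_\ell|/2}+\nu$.*

*(ii) In the nominal output, $f=X_{zz}$ is a pulse at $T_\ell$. The entries $f_j=X_{y_jz}$ satisfy $|f_j-f|\le a^{-3}$ and $|f_1-f_2|\le a^{-5}$.*

*(iii) In the top block, $\|k_h\|\le2a$, and the closed-loop map from the ports to the lower ports has norm at most $1/2$. The covariance of the lower ports is admissible.*

*(iv) At the first time $t\ge T_\ell$, we have $\|p_i-\frac34(I,I)\|\le\frac14$ for every $i$.*

We prove this lemma in Section IV-B. Our instance is $\mathcal S_L$ with independent unit noises at its port. By (iii), every level receives an admissible input.

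**Geometry.** Let $\mathcal G_\ell$ be the graph of the nonzero entries of $A$ and $K_0$ in $\mathcal S_\ell$. By (2), $\mathcal G_0$ is a tree. The graph $\mathcal G_\ell$ is built from $n$ copies of $\mathcal G_{\ell-1}$ by adding $O_a(1)$ nodes:

- A comb joins the ports $y_2$ of all the copies. Its spine starts at the new port $z$.
- Pendant paths are attached to the ports $y_1$ and $z$ of each copy. The paths at $y_1$ in copies 1 and 2 end in the new ports $y_1$ and $y_2$.

Hence $\mathcal G_\ell$ is a tree of maximum degree four, and

$$\mathrm{dist}(y_1,y_2)\ge2^\ell,\qquad \mathrm{diam}(\mathcal G_\ell)=O_a(2^\ell),\qquad n^\ell\le|\mathcal G_\ell|=O_a(n^\ell).$$

To bound the growth, fix $j\le L$ and consider the connected pieces formed by the edges added above level $j$. Each piece contains at most one comb, is a union of at most $n+2$ paths, and touches at most $n$ copies of $\mathcal G_j$. A piece that touches the port $z$ of a copy touches no other copy.

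An open ball of radius $2^j$ cannot extend through a copy from one $y$-port to the other. It therefore meets at most $2n$ copies and $6n$ pieces, and has $O_a(n^j)$ nodes. This is polynomial growth with exponent $\log_2n$.

**Bounds on the data.** The matrices in Definition 2 are bounded in terms of $a,M,\nu$. A product of $h$ consecutive closed-loop layer maps consists of two bounded partial passes through a block and at least $h/(2n)-2$ complete port-to-port passes. By (iii), it decays exponentially, uniformly in $L$ and $t$. For the zero gain, a complete pass has norm $O(\beta\varepsilon\sqrt n)\le1/2$. So the instance is $\Lambda$-regular, with $\Lambda$ independent of $L$ and of the schedule.

**The long-range gain.** At the top level, $z^1$ and the first node of $r_1$ are attached to the ports $z$ and $y_1$ of a copy of $\mathcal G_{L-1}$. The path between them crosses a copy of $\mathcal G_{L-2}$ from $y_2$ to $y_1$, so its length is at least $2^{L-2}$. By (iv), the gain between them is at least $\lambda^{L/2}/2\ge cN^\theta$ at a time at most $T_L+1$. This proves (1).

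If $\theta=0$, then $\lambda=1$, and (iii) also bounds $\|K(t)\|$. After enlarging $\Lambda$, all iterates are $\Lambda$-stable. After decreasing $\bar\eta$, Lemma 3(c) gives the convergence rate. □

*Remark.* Controllability, which is assumed in [1], can be added by replacing the zero diagonal entries of $B$ with a sufficiently small $b>0$. With adjusted constants, (1) persists by continuity. For $\theta=0$, continuity also preserves uniform stability until the cost gap is below one. Such a gap implies $\|P_K\|\le\|P_{K^*}\|+\Lambda$, and Lemma 3(a),(c) preserve it from then on.

### B. Proof of Lemma 10

We use induction on $\ell$ and treat $\ell=0$ at the end. Write $T=T_{\ell-1}$ and $T'=T_\ell$. Let $f,f_1,f_2$ be the nominal functions of $\mathcal S_{\ell-1}$.

Put $W=16\log a$, and let the *window* be the set of times in $[T-W,T+W]$. Let $t_0$ be its first time, and let $t'$ be the first time at least $T'$. On the window define

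$$\dot\Phi=(af-1)\Phi+1,\quad\Phi(t_0)=1,\qquad s=\frac{3a}{2\Phi(t')},\qquad\varphi=\frac{s\Phi}{2a}.$$

The following scalar lemma is proved in Appendix B.

**Lemma 11.** *We have $\Phi\ge1$ and $e^{-5a}\le s\le e^{-a/7}$. On the window, with $u=e^{-2(t-T')}$,*

$$0.55u\le\varphi^2\le0.95u\quad(t\ge T'),\qquad \varphi^2\le6.5/u\quad(t<T').$$

Set $\gamma_\ell=s\lambda/\varepsilon^3$, which is at most $\beta$ for large $a$. Fix an admissible input. Let $X$ be the output of the $nm$ lower copies and $X^+$ the output of the whole system. Put

$$\omega=\nu^{2/3},\qquad v=\max_i(\|p_i\|+\|q_i\|).$$

We prove by induction on time that, in the top block,

$$v\le a,\qquad\text{and the slow columns of each }k_h\text{ form a matrix of norm at most }\omega. \tag{4}$$

This holds initially. In Steps 1–5 we assume it up to some time and deduce it at the next time.

The *reduced block* is obtained by deleting the slow gains and the variances and cost weights equal to $\nu^2$. The matrices in (3) are polynomials in the $m\times m$ blocks of the gains, $\Gamma$ and $X$. Their degrees, coefficients and numbers of terms are $O_a(1)$. Under (4), reduction therefore changes covariances and closed-loop maps by $O_a(\omega)$. The same holds for (3) when $\|X\|\le2a$.

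**Step 1: covariances.** Let $r,Y,Z$ stack the signals $r_i,y^i,z^i$. In the reduced block,

$$\mathrm{Cov}(r_j,r_i)=\delta_{ij}(I+\varepsilon^2q_iq_i^\top)+\varepsilon^2H_j\Gamma H_i^\top,\qquad \mathrm{Cov}(r_j,d_i)=\delta_{ij}\varepsilon q_i. \tag{5}$$

Thus $\|\mathrm{Cov}(r,r)\|=O(\varepsilon^2n)$ and $\|\mathrm{Cov}(r,r_i)\|=O(\varepsilon^2\sqrt n)$. By (2), the true covariance $\Gamma^-$ of the lower ports satisfies

$$\|\Gamma^--I\|=O(a^2\beta\varepsilon+a^2\beta^2\varepsilon^2n)+O_a(\omega)\le\varepsilon^5. \tag{6}$$

In particular, $\Gamma^-$ is admissible so far, and $X$ satisfies (i).

The reduced map from the ports to $(Y,Z)$ has norm

$$O(a\beta\varepsilon)\text{ on }y,\qquad O(a\beta\varepsilon\sqrt n)=O(a\varepsilon^3)\text{ on }z. \tag{7}$$

Layers $2i-1$ and $2i$ contain only port signals, the triples $(y^j,z^j)$ with $j<i$, and some of $d_i,r_i$. By (5) and (7), the cross-covariances between these four groups are $O(a\varepsilon)$. Together with (5), (6) and admissibility, this gives

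$$\|\Sigma_h-I\|\le1/3. \tag{8}$$

**Step 2: the lower copies are almost nominal.** Feed the lower copies with $I+\zeta(\Gamma^--I)$, extended by $I$ after the current time. By (6), this input is admissible for complex $|\zeta|\le\varepsilon^{-5}/4$.

The output at a fixed time is a matrix polynomial in $\zeta$, bounded by $2a$ on this disc. At $\zeta=0$ it equals $X^{\rm nom}\otimes I$. The Schwarz lemma at $\zeta=1$ gives

$$\|X-X^{\rm nom}\otimes I\|\le16a\varepsilon^5\le\varepsilon^4. \tag{9}$$

This estimate keeps the coupling between copies from accumulating over the levels.

**Step 3: the fast equations.** The normalized cost of the reduced block is

$$\sum_i\mathbb E\big(|q_id_i|^2+|p_ir_i|^2\big)+\frac{\varepsilon^2}\lambda\mathbb E\big(Y^\top X_{yy}Y+2Y^\top X_{yz}Z+nZ^\top X_{zz}Z\big).$$

Let $[\cdot]_i$ select the rows belonging to index $i$, and let $X^{ii}$ be the corresponding diagonal block of $X$. Half the gradient in $p_i$ is

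$$p_i\mathrm{Cov}(r_i,r_i)-\frac{\beta\varepsilon^2}\lambda\big[X_{zy}\mathrm{Cov}(Y,r_i)+nX_{zz}\mathrm{Cov}(Z,r_i)\big]_i .$$

Here $\mathrm{Cov}(Y,r_i)=O(\gamma_\ell\varepsilon^2\sqrt n)$. Up to an error of norm $O(\varepsilon^4v)$, the column $\mathrm{Cov}(Z,r_i)$ has the single nonzero block $\varepsilon q_i^\top$, in position $i$.

Half the gradient in $q_i$ is

$$q_i+\varepsilon^2p_i^\top p_iq_i-\frac{\varepsilon^3}\lambda
\begin{bmatrix}\gamma_\ell I&\beta p_i^\top\end{bmatrix}
\begin{bmatrix}X^{ii}_{yy}&X^{ii}_{yz}\\X^{ii}_{zy}&nX^{ii}_{zz}\end{bmatrix}
\begin{bmatrix}-\gamma_\ell\varepsilon q_i\\I-\beta\varepsilon p_iq_i\end{bmatrix}.$$

These polynomial formulas also represent (3) for complex inputs. Since $\beta\varepsilon^3n/\lambda=a$ and $\gamma_\ell\varepsilon^3/\lambda=s$, the true updates satisfy

$$\begin{aligned}
\dot p_i&=-p_i+aX^{ii}_{zz}q_i^\top+O(\varepsilon v+\varepsilon s\|X\|)+O_a(\omega),\\
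\dot q_i&=-q_i+ap_i^\top X^{ii}_{zz}+sX^{ii}_{yz}+O(\varepsilon v)+O_a(\omega).
\end{aligned}\tag{10}$$

**Step 4: solving the fast equations.** When $|t-T|\ge W-1$, (i) gives $\|X\|=O(a^{-7})$. Hence

$$\dot v\le-\tfrac34v+O(sa)e^{-|t-T|/2}+O_a(\omega). \tag{11}$$

Since $s\ge e^{-5a}$, our choice of $\nu$ makes every $O_a(\omega)$ term smaller than $\varepsilon s$. As $v(0)=0$, we obtain $v(t_0)=O(sa^{-7})$.

On the window, put $\sigma_i^\pm=p_i\pm q_i^\top$. By (9) and (10),

$$\dot\sigma_i^\pm=(\pm af-1)\sigma_i^\pm\pm s(f_1I,f_2I)+O\big(a^{-9}(v+s)\big). \tag{12}$$

Let $U^\pm[g]$ solve $\dot U=(\pm af-1)U+g$ with $U(t_0)=0$. The steps are small, so both operators preserve order. Direct substitution and comparison give

$$U^+[f]=\frac{\Phi-1}a,\qquad U^+[1]\le\Phi,\qquad U^+[\Phi]\le2(t-t_0)\Phi,$$

$$|U^-[g]|\le\min\big(U^+[|g|],\ \sup|g|\big).$$

Both homogeneous solutions with initial value one are at most $\Phi$.

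As long as $v\le s\Phi$, the initial values and the error term in (12) therefore contribute $O(sa^{-7}\Phi)=O(a^{-6}\varphi)$. The main forcing contributes $O(s\Phi/a)$, because $|f_j-f|\le a^{-3}$. Thus $v\le s\Phi$ propagates through the window. We conclude that

$$p_i=(\pi_1I,\pi_2I)+O(a^{-6}\varphi),\qquad \pi_j:=\tfrac s2\big(U^+[f_j]-U^-[f_j]\big), \tag{13}$$

where, by (ii),

$$\pi_j=\varphi\,(1+O(a^{-2}))+O(s),\qquad |\pi_1-\pi_2|\le2a^{-4}\varphi. \tag{14}$$

The formula for $q_i^\top$ has $U^++U^-$ in place of $U^+-U^-$. Hence $v=O(\varphi+s)$ on the window. Combining this with Lemma 11, and using (11) on both sides of the window, gives

$$v(t)\le O\big(e^{-|t-T'|/2}\big)+O_a(\omega)<a. \tag{15}$$

**Step 5: the slow gains.** Every term of $P_{h+1}$ contains two gain factors, a factor of $X$, or a state cost. Thus (15) and (i) give

$$\|F_h\|=O_a(v^2+\omega^2+\|X\|+\nu^2)=O_a\big(e^{-|t-T'|/2}+\nu\big).$$

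Let $b_f$ and $b_s$ be the norms of the fast and slow parts of $k_h$. By (3) and (8),

$$\dot b_f\le-b_f+\tfrac13(b_f+b_s)+\|F_h\|,\qquad
\nu^{-2}\dot b_s\le-b_s+\tfrac13(b_f+b_s)+\|F_h\|.$$

So $V=b_s+\nu^2b_f$ satisfies $\dot V\le\nu^2(-V/3+2\|F_h\|)$, with $V(0)=O(\nu^2)$. The exponentially decaying part of the forcing contributes $O_a(\nu^2)$ to $V$, and the constant part contributes $O_a(\nu)$. Hence $b_s=O_a(\nu)<\omega$.

This closes the induction (4). Part (iii) follows from (4), (6) and (7). Part (iv) follows from (13), (14) and $\varphi(t')=3/4$.

**Step 6: the new output.** The reduced control cost at the ports is $\varepsilon^2\sum_i|p_iH_i(y,z)|^2$. Write $p_i=(p_{i1},p_{i2})$. This cost contributes to $X^+$ a matrix $\Pi$ of norm $O(v^2)$, with

$$\Pi_{zz}=\frac1n\sum_ip_{i2}^\top p_{i2},\qquad \Pi_{y_jz}=p_{j1}^\top p_{j2}.$$

The normalized lower cost has norm $O(\varepsilon^2n\|X\|/\lambda)$. By (7), its contribution to $X^+_{yz}$ is

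$$O\big(\varepsilon^{-2}\cdot a\beta\varepsilon\cdot a\varepsilon^3\cdot\varepsilon^2n\|X\|/\lambda\big)=O(a^{-7}\|X\|).$$

Its contributions to $X^+_{yy}$ and $X^+_{zz}$ are smaller. The terms deleted in the reduction total $O_a(\omega v+\omega^2+\omega\|X\|+\nu^2)$. Therefore

$$X^+=\Pi+O(a^{-7}\|X\|)+O_a(\omega v+\omega^2). \tag{16}$$

By (15), $\|X^+\|\le O(e^{-|t-T'|/2})+O(a^{-7}\nu)+O_a(\nu^{4/3})$. This proves (i).

For the nominal input, (13) and (16) give, on the window,

$$X^+_{zz}=\pi_2^2+O(a^{-6}),\qquad X^+_{y_jz}=\pi_1\pi_2+O(a^{-6})\quad(j=1,2).$$

Outside the window, both $\|X^+\|$ and $e^{-2|t-T'|}$ are $O(a^{-6})$. Also $X^+_{zz}\ge0$, since it is a real cost. Now (14) and Lemma 11 give (ii).

**The base case.** For $\ell=0$, take $\gamma_0=\beta$, $T'=0$ and $X=0$, and count the terminal costs $\nu^2$ as part of the block. Steps 1 and 3 give (10) without the terms containing $X$. Hence $\dot v\le-\frac34v+O_a(\omega)$, which proves (15), and

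$$p_i(t)=\tfrac34e^{-t}(I,I)+O(\varepsilon).$$

Step 5 and (16) apply unchanged. All three nominal functions equal $\frac9{16}e^{-2t}+O(\varepsilon)$, so (i)–(iv) hold. □

### C. Proofs of Corollary 6 and Theorem 7

Both proofs use the instances with $\theta=0$.

*Proof of Corollary 6.* Krauthgamer and Lee [13] proved the following. If every ball of radius $r\ge2$ in a finite graph has at most $r^\rho$ nodes, then the graph is a subgraph, not necessarily induced, of $\mathbb Z^d_\infty$ with $d=O(\rho\log\rho)$.

Embed $\mathcal G_L$ in this way, with $d$ independent of $L$. Fill a surrounding box with decoupled nodes having $A=B=K_0=0$ and $Q=R=\Sigma_0=1$. This leaves PG on the original nodes unchanged, and it preserves regularity after enlarging $\Lambda$.

At every level, call the pairs formed by $z^i$ and a node of $r_i$ *links*. By Lemma 10(iv), each link carries a gain of at least $1/2$ at some time. Using edges and links, one passes from the port $z$ of a block to any of its nodes in $O_a(1)$ moves. So every node is within $O_a(L)$ moves of the top port.

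If all links had lattice length below $\kappa$, we would have $n^L\le(CL\kappa)^d$. This fails for large $L$. □

*Proof of Theorem 7.* Take the least $L$ with $2^{L-2}\ge\kappa$. Then $N\le\kappa^C$ and $T_L+1\le C\log\kappa$.

Let $K$ and $\hat K$ be the PG and truncated PG iterates. The long-range entry of $\hat K$ is always zero, while that of $K$ reaches $1/2$. So there is a first time $t_*\le T_L+1$ with $\|\hat K-K\|>r_0$. Before $t_*$, Lemma 3(b) shows that $\hat K$ is $C$-stable and that $\|G_{\hat K}-G_K\|\le C\|\hat K-K\|$. Grönwall's inequality gives

$$r_0\le t_*e^{Ct_*}\max_{t<t_*}\|G_{\hat K(t)}-\mathcal T_\kappa G_{\hat K(t)}\|.$$

This proves the first bound. The second follows from the Schur test, which gives $\|G-\mathcal T_\kappa G\|\le\alpha_w(G)e^{-D\kappa^\delta}$. □

## V. Conclusion

Locality of the plant and of both endpoints does not make the policy gradient path local, even under polynomial growth and uniform stability. The preconditioning in NPG therefore has a structural role in addition to its effect on speed.

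Our examples are worst-case constructions. Their couplings are tuned to the schedule, and their constants and growth exponents are large. The long-range gains are transient, and we do not claim that truncated PG ends with a poor cost. Delocalization on one- and two-dimensional lattices, and under adaptive line search, remains open.

## Appendix

### A. Proof of Lemma 3

Part (a) follows from $Q+K^\top RK\preceq P_K$, $A_K^\top P_KA_K\preceq P_K-Q$ and $P_{K^*}\preceq P_{K_0}$.

For (b), a $\Lambda'$-stable gain has $\|P_K\|\le C$. So $A_{K'}^\top P_KA_{K'}\preceq P_K-Q/2$ for $K'$ in a ball of uniform radius. On this ball, the series for $P_{K'}$ and $\Sigma_{K'}$ can be differentiated termwise. Each differentiated term has exactly one factor equal to the perturbation, which gives the Lipschitz bound in both norms.

By (b), a step $\eta\le1/C$ lowers $J$ by at least $\eta\|G_K\|_F^2$. Part (c) then follows from the gradient dominance inequality of [6],

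$$J(K)-J(K^*)\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(\Sigma_0)^2\sigma_{\min}(R)}\|\nabla J(K)\|_F^2.\qquad\square$$

### B. Proof of Lemma 11

Here $o(1)$ refers to $a\to\infty$. The steps are at most $\nu$. Replacing logarithms of products by sums, and sums of the exponential bounds by integrals, therefore costs $o(1)$ on the window.

Since $f\ge0$, we have $\Phi\ge1$ and $-\Phi\le\dot\Phi\le af\Phi$. The pulse bounds give $\Phi\le e^{5a}$. On $[T,T+1]$, $\log\Phi$ increases by at least $a(1-e^{-2})/4-2\ge a/5$. Thus $\Phi\ge e^{a/6}$ on $[T+1,T+W]$. The bounds on $s$ follow.

On this last interval, the term $1/\Phi$ in $\dot\Phi/\Phi$ is negligible, and

$$u/4-a^{-2}\le af\le u/2+a^{-2}.$$

Integrating from $T'$ gives

$$\varphi^2=\tfrac9{16}\,u\exp\big(\mu(1-u)+o(1)\big)\quad\text{for some }\mu=\mu(t)\in[\tfrac14,\tfrac12].$$

For $u\le1$, this lies between $0.55u$ and $0.95u$. For $u>1$, it is at most $6.5/u$, because $\sup_u u^2e^{-(u-1)/4}=64e^{-7/4}<11.2$.

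At the first time $t\ge T+1$ we have $u=2ae^{-2}+o(1)$, so $\varphi\le ae^{-a/30}$. Since $\dot\Phi\ge-\Phi$, earlier values of $\varphi$ in the window are larger by a factor of at most $e^{2(W+2)}$. They remain exponentially small in $a$, whereas $1/u\ge a^{-34}$. The bound $\varphi^2\le6.5/u$ therefore holds there too. □

### C. Proof of Proposition 8

(a) Let $Z=\mathrm{diag}(\mathrm{dist}(i,\cdot))$ and $\partial S=ZS-SZ$. The map $\partial$ obeys the product rule, vanishes on diagonal matrices, and satisfies $\|\partial(S^\top)\|=\|\partial S\|$. Bounded degree gives $\|\partial A\|+\|\partial K_0\|\le C$.

Applying $\partial$ termwise to the series for $P_K$ and $\Sigma_K$ gives

$$\|\partial E_K\|+\|\partial G_K\|\le C(1+\|\partial K\|)$$

for uniformly stable $K$. Hence $\|\partial K(t)\|\le Ce^{Ct}$ along any uniformly stable run of PG or NPG. Finally, $|(\partial K)_{ij}|=\mathrm{dist}(i,j)|K_{ij}|$.

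(b) Put $R_K=R+B^\top P_KB$. For $K'=K+\Delta$, expansion gives

$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta. \tag{17}$$

Take $\Delta=-\eta E_K$ with $\eta\|R_K\|\le1$. Then $K'$ is stabilizing and $P_K-P_{K'}\succeq\eta E_K^\top E_K$. So $P$ decreases along NPG, the step condition persists, and all iterates are $C$-stable.

Taking $K'=K^*$ in (17) and completing the square gives

$$P_K-P_{K^*}\preceq\Lambda\,\mathcal L(E_K^\top E_K),\qquad \mathcal L(S):=\sum_{h\ge0}(A_{K^*}^\top)^hSA_{K^*}^h .$$

Multiply by the step size and sum from $t$ to $t+\tau$. By monotonicity,

$$\tau\,(P_{K(t+\tau)}-P_{K^*})\preceq\Lambda\,\mathcal L(P_{K(t)}-P_{K^*}).$$

Since $\|\mathcal L\|\le C$, the norm $\|P_{K(t)}-P_{K^*}\|$ decays exponentially. Applying (17) at $K^*$ gives $(K-K^*)^\top R(K-K^*)\preceq P_K-P_{K^*}$. Therefore $\|K(t)-K^*\|\le Ce^{-ct}$.

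Let $t_1$ be the last time not exceeding $(\log\mathrm{dist}(i,j))/(2C)$, with $C$ as in (a). For $t\le t_1$, the argument of (a) gives the claim. For $t>t_1$, combine the bound at $t_1$ with $\|K(t)-K(t_1)\|\le Ce^{-ct_1}$. □
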